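# Logarithmic Iteration Complexity for Robust Constrained MDPs with Arbitrarily Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in a simulator should stay safe when the real dynamics differ. Robust constrained Markov decision processes (RCMDPs) express this by evaluating the objective and each constraint under its own worst transition model. Ganguly, Panaganti, Ghosh and Wierman state that a feasible, $\epsilon$-suboptimal policy can be found in $O(\xi^{-2}\epsilon^{-2})$ iterations, assuming that the optimal policy has slack $\xi$ and that two further conditions hold. We drop both further conditions and need only $O(H\log(H/\epsilon))$ iterations, where $H$ is the effective horizon, followed by one convex program whose size does not depend on $\epsilon$. For fixed $H$ and $\xi$, the total work is polynomial in $\log(1/\epsilon)$ and in the numbers of states, actions and constraints. The returned policy has finite memory. When the uncertainty radius is at most $1/H$ and the nominal model is sparse, remembering a small random sample of past transitions gives an approximation scheme whose exponent does not depend on the horizon. Under exponential time hypotheses, our first exponent is optimal for small slack, and our second is optimal up to a logarithm. We also show that the earlier guarantee fails as stated.

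## 1 Introduction

Safety requirements in reinforcement learning are often written as bounds on expected cumulative costs. A bound verified on a nominal model can fail after deployment. The robust formulation therefore imposes it on a whole set $\mathbb P$ of models:

$$\min_\pi\ \max_{P\in\mathbb P}J_{c_0}^{\pi,P}\quad\text{s.t.}\quad \max_{P\in\mathbb P}J_{c_i}^{\pi,P}\le b_i,\qquad i=1,\dots,K. \tag{1}$$

Write $J_i^\pi=\max_{P\in\mathbb P}J_{c_i}^{\pi,P}$. Ganguly et al. [1] approach (1) through the surrogate

$$\min_\pi\ \max\Big\{J_0^\pi/\lambda,\ \max_{i\ge1}(J_i^\pi-b_i)\Big\}. \tag{2}$$

Their algorithm, RNPG, tightens the thresholds by $\xi$ and takes natural policy gradient steps on the largest term. Their Theorem 4.1 states that, under Assumptions 1–3 below, it returns a feasible $\epsilon$-suboptimal policy after $O(\epsilon^{-2}\xi^{-2}H^2(1-\beta)^{-2}S\log A)$ iterations. They leave three problems open: a faster rate, the removal of Assumptions 2 and 3, and a lower bound. This leads to our question.

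> *How efficiently can an RCMDP with any number of constraints be solved from strict feasibility alone?*

| Result | Hypotheses | Iterations | Exponent of $SA$ in the total work |
|---|---|---|---|
| [1], as stated | Assumptions 1–3 | $O(\xi^{-2}\epsilon^{-2})$ | constant, but see Proposition 1 |
| Theorem 4.1 | Assumption 1 | $O(H\log(H/\epsilon))$ | $O(H\log(H/\xi))$ |
| Theorem 4.2 | Assumption 1, radius $\le 1/H$, full initial support | $O(H\log(H/\epsilon))$ | $\tilde O(\min\{H,\ d(H/\xi)^2\})$ |

*Table 1: Guarantees for a feasible, $\epsilon$-suboptimal policy. Here $d$ is the branching factor of the nominal model.*

**Our Contributions**

- We obtain exact feasibility with logarithmic dependence on $1/\epsilon$, in both iterations and total work, under Assumption 1 alone (Theorem 4.1). The work is linear in $K$.
- We introduce policies that record only a random sample of their transitions. Under Assumption 2 and bounded branching, the exponent then depends only on the relative slack $\xi/H$ (Theorem 4.2). Without Assumption 1, the same method is a polynomial-time approximation scheme for every horizon and every $K$ (Theorem 5.1). We know of no earlier scheme of this kind.
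- We prove lower bounds that match both exponents and apply to all history-dependent policies (Theorem 4.3). In particular, Assumptions 1–3 do not permit a running time polynomial in all parameters, unless the exponential time hypothesis fails.
- We give a five-state instance satisfying Assumptions 1–3 on which RNPG never becomes feasible (Proposition 1). Under a stronger, componentwise form of Assumption 3, which justifies the faulty step in [1], we obtain a logarithmic rate with a stationary policy (Proposition 3).

### 1.1 Related Works

**CMDP:** With a single model, (1) is a linear program in the occupancy measure [5]. Feinberg and Shwartz [6] use policies that become stationary after finitely many steps for constraints with several discount factors. Our policies have a similar form.

**Robust MDP:** For rectangular uncertainty and no constraints, robust dynamic programming converges linearly [7, 8]. Our first phase is standard robust policy iteration.

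**RCMDP:** The epigraph method of [2] came with an $\tilde O(\epsilon^{-4})$ bound. Kitamura et al. [3] later refuted the dominance property behind that bound and proved that finding good *stationary* policies is NP-hard. Ganguly and Ghosh [4] show that memory can help. They solve a budget-augmented problem with one constraint, allow $\epsilon$ violation, and compete with policies that meet the constraint on every trajectory. Value-set iteration handles multi-objective stochastic games [9] and related constrained problems [10], but a grid over value vectors grows exponentially with $K$.

**Borrowed tools:** Our program combines occupancy measures with the sequence form of [11]. Splitting off a common part of the transition kernels, and drawing the split indicator after the transition, come from Markov chain regeneration [12, 13]. The commit-and-test structure of our lower bounds was suggested by sequential convexification [18].

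## 2 Problem Formulation

**RCMDP:** There are $S\ge2$ states, $A\ge2$ actions, costs $c_0,\dots,c_K$ with values in $[0,1]$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $J_{c_i}^{\pi,P}=\mathbb E\sum_{t\ge0}\gamma^tc_i(s_t,a_t)$. The uncertainty set is a product $\mathbb P=\bigotimes_{s,a}\mathbb P_{s,a}$ of nonempty compact sets.

Every row of the nominal kernel $P_0$ has at most $d$ nonzero entries. The number $\sigma\in(0,1]$ bounds the total variation distance from $P_0(\cdot|s,a)$ to every member of $\mathbb P_{s,a}$. The values $d=S$ and $\sigma=1$ are always valid.

Let $\Pi$ be the class of stationary randomized policies, over which RNPG searches. Define

$$B_iV(s,a)=c_i(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}\langle p,V\rangle,$$
$$\mathcal T_i^\pi V(s)=\sum_a\pi(a|s)B_iV(s,a),\qquad \mathcal T_iV(s)=\min_aB_iV(s,a).$$

The operators $\mathcal T_i^\pi$ and $\mathcal T_i$ are monotone $\gamma$-contractions. Their fixed points satisfy $V_i^*\le V_i^\pi$ and $J_i^\pi=\langle\rho,V_i^\pi\rangle$ for $\pi\in\Pi$ [7, 8]. Put $Q_i^\pi=B_iV_i^\pi$ and $Q_i^*=B_iV_i^*$.

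**Learning Metric:** Let $\pi^*$ solve (1) over $\Pi$, and let $\epsilon\in(0,H]$. As in [1], the goal is a policy $\hat\pi$ with

$$J_0^{\hat\pi}-J_0^{\pi^*}\le\epsilon,\qquad J_i^{\hat\pi}\le b_i\quad(i\ge1). \tag{3}$$

We allow $\hat\pi$ to have memory. All our upper bounds also hold against an *adaptive* adversary, which picks $p\in\mathbb P_{s_t,a_t}$ after seeing the history and the memory. Our lower bounds use only the fixed kernels in (1).

An *iteration* calls a robust policy evaluator on a stationary policy. We also bound the *total work*. This counts arithmetic operations and one-step maximizations of $\langle p,v\rangle$ over $\mathbb P_{s,a}$, including those inside the evaluator.

The three assumptions of [1] are as follows.

**Assumption 1.** For a known $\xi\in(0,H]$, we have $J_i^{\pi^*}\le b_i-\xi$ for all $i\ge1$.

**Assumption 2.** For some $\beta<1$, every $p\in\mathbb P_{s,a}$ satisfies $\gamma p\le\beta P_0(\cdot|s,a)$.

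**Assumption 3.** Some minimizer of (2) also minimizes $\max\{V_0^\pi(s)/\lambda,\max_{i\ge1}(V_i^\pi(s)-b_i)\}$ at every state $s$.

Assumption 2 gives $P_0\ge\gamma p$, and hence $\sum_{s'}(p-P_0)_+\le1-\gamma$. Under it, one may therefore take $\sigma=1/H$.

**Difficulty with the surrogate method:** Different constraints have different worst-case models, so they weight the states differently. The statewise update in Algorithm 1 of [1],

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(-\alpha_tQ^{\pi_t}_{i_t}(s,a)\big),$$

discards these weights.

**Proposition 1.** *There is a five-state instance satisfying Assumptions 1–3 with $\gamma=1/2$, $\beta=2/3$ and $\xi=1/96$ on which every RNPG iterate violates a constraint by at least $1/96$. This holds for all step sizes and all $\lambda>0$.*

The proof is in Appendix A. The step of [1] that fails is in the proof of its Lemma B.3. There, minimality of a maximum of value functions is used as minimality of an individual value function.

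## 3 Finite-Memory Approach for RCMDPs

### 3.1 Our Proposed Approach

Fix $\tau\in[\sigma,1]$ and define

$$u(s'|s,a)=\big(P_0(s'|s,a)-\tau\big)_+ .$$

Every $p\in\mathbb P_{s,a}$ satisfies $p\ge u(\cdot|s,a)$, because $|p(s')-P_0(s'|s,a)|\le\sigma$.

**Intuition:** The adversary controls only the remainder $p-u$. Suppose the agent were told whenever a transition came from this remainder. Between two such signals it would face a known kernel, which occupancy measures describe exactly. It would only have to remember the signalled transitions. The real agent receives no signal, but it can imitate one by tossing a coin. A larger $\tau$ makes the imitation more accurate and the memory longer.

Fix a depth $D$ and nonempty sets $\mathcal A(s)$ of allowed actions. A *memory* $m$ is an initial state followed by a list of $|m|\le D$ recorded transitions $(s,a,s')$. These need not be consecutive. Write $s_m$ for the last state in $m$, and $m\cdot(s,a,s')$ for $m$ with one more record.

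For $|m|<D$, introduce variables $x_m(s,a)$ for all $s$ and $a\in\mathcal A(s)$. Put $w_m=1$ if $|m|=0$, and $w_{m\cdot(s,a,s')}=x_m(s,a)$. Let $X$ be the polytope given by $0\le x\le R:=(2SH)^D+1$ and

$$\sum_ax_m(s',a)\ \ge\ w_m\mathbf 1\{s'=s_m\}+\gamma\sum_{s,a}u(s'|s,a)\,x_m(s,a)\qquad(|m|<D,\ \text{all }s'). \tag{4}$$

Let $W_0\in[0,H]^S$ be the estimate of $V_0^*$ computed below, and let $W_i=0$ for $i\ge1$. Set $y_i(m)=w_mW_i(s_m)$ for $|m|=D$. For shorter memories, set

$$y_i(m)=\sum_{s,a}\Big[x_m(s,a)c_i(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}\sum_{s'}\big(p(s')-u(s'|s,a)\big)\,y_i\big(m\cdot(s,a,s')\big)\Big]. \tag{5}$$

Finally, let $f_i(x)=\sum_s\rho(s)y_i((s))$. Since $p-u\ge0$, backward induction shows that every $f_i$ is convex. We solve

$$\min_{x\in X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le b_i-\xi,\qquad i=1,\dots,K. \tag{6}$$

### 3.2 Policy Optimization Algorithm

The parameters are

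$$\delta=\frac{\epsilon}{21H},\qquad \Lambda=\ln\frac{2H}{\delta}=\ln\frac{42H^2}{\epsilon},\qquad T=\lceil H\Lambda\rceil,$$
$$H_\tau=1+\gamma H\min\{1,d\tau\},\qquad D=\Big\lceil H_\tau\ln\frac{3H}{\xi}\Big\rceil .$$

Note that $H_\tau\le H_1=H$.

> **Algorithm 1.** *Input:* $\epsilon,\xi,\tau$.
>
> 1. Choose any $\pi_0\in\Pi$. For $t=0,\dots,T$, obtain an estimate $\hat Q_t$ of $Q_0^{\pi_t}$ with entries in $[0,H]$ and error at most $\eta=\delta/(6H^2)$. Let $\pi_{t+1}$ be greedy for $\hat Q_t$.
> 2. Put $W_0(s)=\min_a\hat Q_T(s,a)$ and $G(s)=\{a:\hat Q_T(s,a)\le W_0(s)+2\delta\}$.
> 3. Let $\mathcal A(s)$ be all actions or $G(s)$, as each theorem specifies. Find $\hat x\in X$ solving (6) to within $\zeta=\min\{\delta,\xi/3\}$ in the objective and in each constraint.
> 4. Return the policy $\pi_{\hat x}$.

**The returned policy:** For $x\in X$, the policy $\pi_x$ starts with $m=(s_0)$. While $|m|<D$, it draws its action in state $s$ with probabilities proportional to $x_m(s,\cdot)$. If this vector is zero, it draws uniformly from $\mathcal A(s)$. After seeing $s'$, it records $(s,a,s')$ with probability

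$$q=\min\{1,\ \tau/P_0(s'|s,a)\},$$

where $q=1$ if the denominator vanishes. Once $|m|=D$, it plays a fixed action from $G(s)$ in each state $s$. For $\tau=1$, every transition is recorded and $P_0$ is not needed.

The following three statements are proved in Appendix B.

**Lemma 3.1.** *We have $\|W_0-V_0^*\|_\infty\le\delta$, and $G(s)$ contains every minimizer of $Q_0^*(s,\cdot)$. Any policy that uses only actions in $G$ has objective cost at most $V_0^*(s)+4\delta H$ from state $s$, against every adaptive adversary.*

**Proposition 2.** *For every $\pi\in\Pi$ supported on the allowed actions, there is $x^\pi\in X$ with $f_0(x^\pi)\le J_0^\pi+\delta$ and $f_i(x^\pi)\le J_i^\pi$ for all $i\ge1$.*

**Lemma 3.2.** *If (6) is feasible, the total work of Algorithm 1 is $KH^2\Lambda^2(SA)^{O(D)}$.*

## 4 Theoretical Results

**Theorem 4.1.** *Suppose Assumption 1 holds. Run Algorithm 1 with $\tau=1$ and all actions allowed. After $\lceil H\ln(42H^2/\epsilon)\rceil+1$ iterations and one convex program, it returns a policy satisfying (3). The total work is*

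$$KH^2\Lambda^2(SA)^{O(D)},\qquad D=\lceil H\ln(3H/\xi)\rceil .$$

The iteration count does not depend on $S$, $A$, $K$ or $\xi$. The size of the program does not depend on $\epsilon$.

Memory is necessary for such a result unless $\mathrm P=\mathrm{NP}$. By [3, Proposition 3.7], minimizing $\max_iJ_i^\pi$ over $\Pi$ to within $\epsilon_0$ is NP-hard for fixed $\gamma$ and $\epsilon_0<\gamma^2/(2(2-\gamma))$. A stationary version of Theorem 4.1 would solve that problem. One would take $c_0=0$ and $\xi=\epsilon_0/2$, try a common threshold on a grid of mesh $\epsilon_0/2$, and keep the best output.

For long horizons, a smaller $\tau$ can shorten the memory considerably. Put

$$\tau^*=\min\big\{1,\ \max\{\sigma,\ 9\sigma^2H^3/\xi^2\}\big\}.$$

**Theorem 4.2.** *Suppose Assumption 1 holds and $\rho$ has full support. Run Algorithm 1 with $\tau=\tau^*$ and $\mathcal A(s)=G(s)$. The conclusions of Theorem 4.1 then hold with*

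$$D\le\Big\lceil\min\Big\{H,\ 1+d\max\Big(\sigma H,\ \frac{9\sigma^2H^4}{\xi^2}\Big)\Big\}\ln\frac{3H}{\xi}\Big\rceil. \tag{7}$$

*If $\sigma\le1/H$, and in particular under Assumption 2, then $D=O\big(d(H/\xi)^2\ln(3H/\xi)\big)$.*

Costs range over $[0,H]$, so $\xi/H$ is the relative slack. When $\sigma\le1/H$ and both $d$ and $\xi/H$ are fixed, the work is polynomial in $S$, $A$, $K$, $H$ and $\log(1/\epsilon)$.

The next theorem shows that neither exponent can be substantially lowered. It uses the randomized exponential time hypothesis (ETH) and its gap version, both stated in Appendix D.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Fix rational $\gamma\in[1/2,1)$ and $\xi\in(0,H]$, and put $N=S+A+K$. In each case below, if $E\ge1/c$, then no randomized algorithm implements a feasible policy on all the listed instances using time $O(N^{cE})$ for preprocessing and for each action.*

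*(a) Assume randomized ETH and $\xi\le(4H)^{-7}$. Take $E=H\ln(H/\xi)$, and the instances satisfying Assumptions 1–3 with $d\le2$ and $(1-\beta)^{-1}\le2H$.*

*(b) Assume randomized Gap-ETH. Take $E=\min\{H,(H/\xi)^2\}$, and the instances satisfying Assumption 1 with $d=1$, $\sigma\le1/H$ and $\rho$ of full support.*

On the hard instances, (6) can be written as a rational linear program. The upper and lower bounds can therefore be compared in the bit model.

### 4.1 Proof Outline

**Technical Challenge:** Program (6) describes an agent that knows which transitions the adversary could influence. The real adversary also acts on unrecorded transitions. Adding up this discrepancy in total variation gives an error of order $\sigma H^2$, which is useless at $\sigma=1/H$. We compare the two processes in relative entropy instead. That discrepancy is quadratic in $\sigma$, and one bound covers all $K$ constraints.

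Put $e(\tau)=\sigma H^{3/2}/\sqrt\tau$ for $\tau<1$, and $e(1)=0$. Then $e(\tau^*)\le\xi/3$. The following lemma is proved in Appendix C.

**Lemma 4.4.** *For every $x\in X$ and every adaptive adversary, the objective cost of $\pi_x$ is at most $f_0(x)+5\delta H+e(\tau)$. For $i\ge1$, its $i$-th cost is at most $f_i(x)+\xi/3+e(\tau)$.*

**Bounding the Violation:** Suppose $\tau\in\{1,\tau^*\}$ and (6) has a feasible point $\bar x$. Lemma 4.4 gives

$$J_i^{\hat\pi}\le(b_i-\xi+\zeta)+\xi/3+\xi/3\le b_i. \tag{8}$$

**Bounding the Sub-optimality Gap:** In the same situation, $f_0(\hat x)\le f_0(\bar x)+\delta$. Hence

$$J_0^{\hat\pi}\le f_0(\bar x)+6\delta H+e(\tau). \tag{9}$$

*Proof of Theorem 4.1.* By Assumption 1 and Proposition 2, $\bar x=x^{\pi^*}$ is feasible for (6). Inequality (8) gives feasibility, and (9) bounds the gap by $7\delta H\le\epsilon$. Lemma 3.2 bounds the work. ∎

*Proof of Theorem 4.2.* We first show that $\pi^*$ uses only actions in $G$. Let $V=V_0^{\pi^*}$, and let $\pi'$ be greedy for $B_0V$. Put $\pi=(1-\alpha)\pi^*+\alpha\pi'$ with $\alpha=\xi/H^2$.

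For each $i$, we have $\|\mathcal T_i^\pi V_i^{\pi^*}-V_i^{\pi^*}\|_\infty\le\alpha H$. By contraction, $\|V_i^\pi-V_i^{\pi^*}\|_\infty\le\xi$, so $\pi$ is feasible. Moreover,

$$\mathcal T_0^\pi V=V-\alpha(V-\mathcal T_0V)\le V,$$

so monotonicity gives $V_0^\pi\le V-\alpha(V-\mathcal T_0V)$. The optimality of $\pi^*$ and the full support of $\rho$ now force $V=\mathcal T_0V$. Thus $V=V_0^*$, and $\pi^*$ is supported on minimizers of $Q_0^*$. These lie in $G$ by Lemma 3.1.

Proposition 2 therefore applies to $\pi^*$, and (8) gives feasibility. The output uses only actions in $G$, so its gap is at most $4\delta H\le\epsilon$ by Lemma 3.1. Bound (7) follows from $H_\tau\le\min\{H,1+d\tau H\}$. ∎

## 5 Discussions and Limitation

**Relaxing Assumption 1:** Assumption 1 excludes constraints that are active at the optimum. The algorithm handles these too, although its memory then depends on $\epsilon$.

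**Theorem 5.1.** *Suppose (1) is feasible over $\Pi$, with $\rho$ arbitrary. Use Algorithm 1 with $\tau=\tau^*$ and all actions allowed.*

*(i) With $\xi=\epsilon$ and thresholds $b_i+\epsilon$, the output has gap at most $\epsilon$ and violates each original constraint by at most $\epsilon$.*

*(ii) Suppose some $\pi^\circ\in\Pi$, not necessarily optimal, has slack $\xi_0\in(0,H]$. With $\xi=\epsilon\xi_0/(3H)$, the output satisfies (3).*

*In both cases there are $T+1$ iterations, and the total work is $KH^2\Lambda^2(SA)^{O(D)}$ with $D$ as in (7).*

*Proof.* For (i), apply (8) and (9) to $\bar x=x^{\pi^*}$. The gap is at most $7\delta H+\epsilon/3\le\epsilon$.

For (ii), let $\alpha=\epsilon/(3H)$ and $\bar x=(1-\alpha)x^{\pi^*}+\alpha x^{\pi^\circ}$. Convexity gives $f_i(\bar x)\le b_i-\xi$ and $f_0(\bar x)\le J_0^{\pi^*}+\delta+\epsilon/3$. By (8) the output is feasible. By (9) its gap is at most $7\delta H+\epsilon/3+\xi/3\le\epsilon$. ∎

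Under Assumption 2, part (i) reaches relative accuracy $\bar\epsilon=\epsilon/H$ with work

$$K\,\mathrm{poly}(H)\,(SA)^{O(d\,\bar\epsilon^{-2}\log(3/\bar\epsilon))}.$$

Theorem 4.3 also applies to this task. Indeed, an algorithm with violation $\xi$, run on thresholds $b_i-\xi$, returns a feasible policy.

**Stationary outputs:** In two cases, neither memory nor the convex program is needed.

**Proposition 3.** *Suppose Assumption 1 holds, together with one of the following:*

*(a) $K=1$ and $\rho$ has full support;*

*(b) one policy in $\Pi$ minimizes $V_i^\pi(s)$ for all $i\ge0$ and all $s$ simultaneously.*

*Then a deterministic stationary policy satisfying (3) can be found in $O(H\ln(2H^2/\min\{\epsilon,\xi\}))$ iterations per cost function.*

*Proof.* Lemma 3.1 and its proof apply to any cost, any nonempty action sets, and any $\delta\in(0,H]$ with $T=\lceil H\ln(2H/\delta)\rceil$.

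For (a), compute $G$. It contains the support of $\pi^*$, by the proof of Theorem 4.2. Repeat steps 1–2 for $c_1$ on the action sets $G$, with $\delta=\xi/(4H)$. Any policy on the resulting sets has $J_1\le J_1^{\pi^*}+\xi\le b_1$. Its gap is at most $\epsilon$ because it uses only $G$.

For (b), run steps 1–2 for every cost with $\delta=\min\{\epsilon,\xi\}/(4H)$. At each state, all $K+1$ resulting sets contain the support of the common minimizer. Any policy on their intersection has $J_i\le J_i^{\pi^*}+\min\{\epsilon,\xi\}$ for all $i$. ∎

**Limitation:** Our results concern planning with exact one-step maximizations, and we report no experiments. Program (6) is large unless $D$ is small, so the iteration count should be read together with the total work. Theorem 4.3 shows that this cost cannot be avoided in the worst case.

## 6 Conclusions and Future Works

Strict feasibility alone gives exact feasibility at a logarithmic cost in the accuracy, for any number of robust constraints. The remaining difficulty is governed by the slack and the horizon, and our bounds on it are nearly tight.

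Two questions remain open. The first is whether the factor $d$ in (7) can be removed. The second is whether Assumption 2 allows a smaller power of $H/\xi$, since the instances in Theorem 4.3(b) satisfy only its consequence $\sigma\le1/H$.

## References

1. S. Ganguly, K. Panaganti, A. Ghosh, A. Wierman. Efficient policy optimization in robust constrained MDPs with iteration complexity guarantees. arXiv:2505.19238, 2025.
2. T. Kitamura et al. Near-optimal policy identification in robust constrained Markov decision processes via epigraph form. ICLR, 2025.
3. T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
4. S. Ganguly, A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.
5. E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.
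6. E. Feinberg, A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Math. Oper. Res.*, 1995.
7. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
8. A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
9. T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. MFCS, 2013.
10. J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
11. B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.
12. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
13. P. Mykland, L. Tierney, B. Yu. Regeneration in Markov chain samplers. *JASA*, 1995.
14. A. Ben-Tal, A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.
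15. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
16. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016. See also P. Manurangsi, P. Raghavendra, ICALP, 2017.
17. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
18. E. Balas, S. Ceria, G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Program.*, 1993.

## A Proof of Proposition 1

We first show that Assumption 3 can be enforced without changing the feasible set.

**Lemma A.1.** *Consider an instance with $H\ge2$, $c_0=0$, and $V_i^\pi\le1$ for all $i$ and all $\pi\in\Pi$. Suppose it satisfies Assumption 1 with slack $2\xi\le2$. Adding one state and one constraint gives an instance with the same feasible policies that satisfies Assumption 1 with slack $\xi$, and Assumption 3 for every $\lambda$.*

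*Proof.* Add an isolated absorbing state $s_\perp$ with zero costs. Move half of the initial mass to it and halve the thresholds. Add a constraint with cost $\mathbf 1\{s\ne s_\perp\}$ and threshold $H/2+\xi$. Every policy meets this constraint with slack $\xi$.

At each $s\ne s_\perp$, the new term of the statewise surrogate is $H/2-\xi\ge1-\xi$. It dominates all other terms, because $b_i/2\ge\xi$. At $s_\perp$, no value depends on the policy. Hence every policy minimizes the statewise surrogate. Finally, $\pi^*$ attains the least possible value of (2), which is $0$. The same reasoning applies if all thresholds in the surrogate are tightened by $\xi$. ∎

*Proof of Proposition 1.* Take $\gamma=1/2$, $c_0=0$ and actions $\{1,2\}$. A cost-free initial state leads to $s_1$ with uncertain probability $p\in[1/3,2/3]$, and otherwise to $s_2$. The nominal value is $p=1/2$, so this interval is a KL ball and Assumption 2 holds with $\beta=2/3$. Both $s_1$ and $s_2$ lead to a cost-free sink. For $i,j\in\{1,2\}$, set

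$$c_i(s_j,a)=\tfrac12\mathbf 1\{j=i\}+\tfrac12\mathbf 1\{a=i\},\qquad b_i=13/48 .$$

Write $z_j=\pi(1|s_j)$. The worst model for $c_i$ puts mass $2/3$ on $s_i$, so

$$J_1^\pi=\frac{2+2z_1+z_2}{12},\qquad J_2^\pi=\frac{5-z_1-2z_2}{12}.$$

At $(z_1,z_2)=(0,1)$, both equal $12/48$. If $z_1=z_2$, their maximum is at least $14/48$. Now apply Lemma A.1 with $\xi=1/96$.

For every cost, including the added one, $Q_i^\pi(s,1)-Q_i^\pi(s,2)$ is the same at $s_1$ and $s_2$. RNPG starts from the uniform policy, so all its iterates have $z_1=z_2$. After the halving, each iterate violates a constraint by at least $1/96$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Write $V_t=V_0^{\pi_t}$. Greediness gives

$$\mathcal T_0^{\pi_{t+1}}V_t\le\mathcal T_0V_t+2\eta\le V_t+2\eta.$$

Iterating the operator gives $V_{t+1}\le V_t+2\eta H$. Applying it once more gives

$$V_{t+1}\le\mathcal T_0V_t+2\eta+2\gamma\eta H=\mathcal T_0V_t+2\eta H.$$

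Hence $\|V_T-V_0^*\|_\infty\le\gamma^TH+2\eta H^2\le5\delta/6$, and so $\|\hat Q_T-Q_0^*\|_\infty\le\delta$. The first two claims follow.

For $a\in G(s)$, we get $Q_0^*(s,a)\le V_0^*(s)+4\delta$. Thus every $p\in\mathbb P_{s,a}$ satisfies

$$c_0(s,a)+\gamma\langle p,V_0^*\rangle\le V_0^*(s)+4\delta.$$

Multiply by $\gamma^t$, take expectations along the trajectory, and sum over $t$. This proves the last claim. ∎

### B.2 Proof of Proposition 2

Let $\nu_s$ be the discounted state-action occupancy of $\pi$ under the substochastic kernel $u$, started from $s$. Its total mass is at most $H$. Define $x_m=w_m\nu_{s_m}$ in order of increasing $|m|$. Then $x\le H^D\le R$, and (4) holds with equality.

Put $U=V_0^\pi+\delta$ if $i=0$, and $U=V_i^\pi$ otherwise. Then $\mathcal T_i^\pi U\le U$. Also $W_i\le U$, by Lemma 3.1.

We claim that $y_i(m)\le w_mU(s_m)$. This holds for $|m|=D$. If it holds for the children of $m$, then (5) gives

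$$\begin{aligned}y_i(m)&\le\sum_{s,a}x_m(s,a)\big[B_iU(s,a)-\gamma\langle u(\cdot|s,a),U\rangle\big]\\&\le\sum_{s'}U(s')\Big[\sum_ax_m(s',a)-\gamma\sum_{s,a}u(s'|s,a)x_m(s,a)\Big]=w_mU(s_m).\end{aligned}$$

The second inequality uses that $x_m(s,\cdot)$ is proportional to $\pi(\cdot|s)$. Averaging the claim for $|m|=0$ over $\rho$ finishes the proof. ∎

### B.3 Proof of Lemma 3.2

An $\eta$-accurate evaluation takes $O(H\Lambda)$ Bellman sweeps. Steps 1–2 therefore cost $O(S^2AH^2\Lambda^2)$.

Program (6) has $n\le2(S^2A)^D$ variables. One backward pass through (5) evaluates $f_i$. Freezing the maximizers gives an affine minorant that is tight at the current point, and hence a subgradient. Recursion (5) also shows that $0\le f_i\le M:=(2SA)^DRH$ on $X$.

Next we find a cube inside $X$. Define $x^\circ_m$ recursively as the occupancy of the uniform policy under $u$, with initial mass $w_m+1$ at *every* state. All coordinates lie in $[1/A,(2SH)^D]$, and every inequality (4) has slack at least $1$. The coefficients of each such inequality have $\ell_1$ norm at most $3SA$. So $X$ contains the cube of half-width $1/(3SA)$ around $x^\circ$.

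Run the ellipsoid method [14], which shrinks the volume by a factor $e^{-\Omega(1/n)}$ per cut. At each center, proceed as follows.

- If the center is outside $X$, cut with a violated inequality.
- Otherwise, if some constraint of (6) is violated by more than $\zeta$, cut with its subgradient.
- Otherwise, save the center and cut with a subgradient of $f_0$. Stop if this subgradient is zero.

Let $x^*$ solve (6). Every point of $X'=x^*+(\zeta/M)(X-x^*)$ is $\zeta$-feasible and $\zeta$-optimal. After $O(n^2\ln(nSARM/\zeta))$ cuts, the ellipsoid has smaller volume than $X'$, so some point of $X'$ has been removed. Only the third kind of cut can remove such a point. The center saved at that cut is then $\zeta$-optimal, and we return the best saved center.

Each cut costs $K(SA)^{O(D)}$. The logarithm above is $O(D(\Lambda+\ln SA))$. The stated bound follows. ∎

## C Proof of Lemma 4.4

Fix $x\in X$ and an adaptive adversary. At a step with $|m|<D$, let $p$ be the adversary's choice, and suppress $(s,a)$ from the notation. We compare the real process with a reference process. They use the same action rule and the same adversary, and differ only in this transition law:

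| | next state $s'$, not recorded | next state $s'$, recorded |
|---|---|---|
| real | $p(s')(1-q)$ | $p(s')\,q$ |
| reference | $u(s')$ | $p(s')-u(s')$ |

Once $|m|=D$, the two processes evolve by the same rule.

**Step 1: the processes are close.** In both, $s'$ has law $p$. If $P_0(s')\le\tau$, both record the transition with certainty.

Otherwise $0<u(s')\le p(s')$. The conditional probabilities of not recording are then $u/p$ in the reference process and $1-q=u/P_0$ in the real one. Relative entropy is at most the $\chi^2$ divergence. So the one-step relative entropy of the reference law with respect to the real law is at most

$$\sum_{s':u>0}p\,\frac{(u/p-u/P_0)^2}{(\tau/P_0)(u/P_0)}=\sum_{s':u>0}\frac up\cdot\frac{(p-P_0)^2}{\tau}\le\frac{\|p-P_0\|_\infty\|p-P_0\|_1}{\tau}\le\frac{2\sigma^2}{\tau}.$$

By the chain rule and Pinsker's inequality, the two laws of $(s_t,a_t)$ differ by at most $\sigma\sqrt{t/\tau}$ in total variation. By Jensen's inequality, every expected discounted cost differs by at most

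$$\sum_{t\ge0}\gamma^t\sigma\sqrt{t/\tau}\le\sigma H^{3/2}/\sqrt\tau .$$

For $\tau=1$, the processes coincide. In all cases the difference is at most $e(\tau)$. The remaining steps concern the reference process.

**Step 2: the cost until the memory is full.** Start at a moment when the memory has just become $m$, so that the state is $s_m$. Consider the discounted $c_i$-cost incurred until the memory has length $D$, plus the discounted value of $W_i$ at that moment. Let $Z_i(m)\ge0$ be the supremum of its expectation over adversaries.

Until the next record, the process follows $\pi_x(\cdot|m,\cdot)$ and $u$, whatever the adversary does. Let $\nu_m$ be the corresponding discounted occupancy from $s_m$. Conditioning on the next record gives

$$Z_i(m)\le\sum_{s,a}\nu_m(s,a)\Big[c_i(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}\sum_{s'}\big(p(s')-u(s'|s,a)\big)Z_i\big(m\cdot(s,a,s')\big)\Big].$$

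We have $x_m(s,a)=\pi_x(a|m,s)\sum_{a'}x_m(s,a')$. Substituting (4) into itself repeatedly therefore gives $x_m\ge w_m\nu_m$.

Multiply the last display by $w_m$ and use $x_m(s,a)=w_{m\cdot(s,a,s')}$. Backward induction from $|m|=D$ gives $w_mZ_i(m)\le y_i(m)$. In particular, $\sum_s\rho(s)Z_i((s))\le f_i(x)$.

**Step 3: the cost afterwards.** For $i=0$, Lemma 3.1 bounds the remaining cost from state $s$ by $W_0(s)+5\delta H$. The term $W_0(s)$ is already counted in $Z_0$.

For $i\ge1$, the remaining cost is at most $H\,\mathbb E\gamma^{t_D}$, where $t_D$ is the time at which the memory fills. Given the past, each transition is recorded with probability

$$1-\sum_{s'}u(s')=\sum_{s'}\min\{P_0(s'),\tau\}\le r:=\min\{1,d\tau\}.$$

Each waiting time between records therefore conditionally dominates a geometric variable with parameter $r$. Hence

$$\mathbb E\gamma^{t_D}\le\Big(\frac{\gamma r}{1-\gamma+\gamma r}\Big)^D=\Big(1-\frac1{H_\tau}\Big)^D\le\frac{\xi}{3H}.$$

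Adding the bounds from the three steps proves the lemma. ∎

## D Proof of Theorem 4.3

Randomized ETH, combined with sparsification [15], states that for some $s_0>0$, no bounded-error algorithm decides 3-SAT with $n$ variables and $O(n)$ clauses in time $O(2^{s_0n})$.

Randomized Gap-ETH [16] states the same for a gap problem. The task is to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\kappa>0$ of the clauses. By the linear-size reduction of [17], we may assume that each variable occurs in at least one and at most $B$ clauses. Here $\kappa$ and $B$ are constants.

In each part we choose $k=\Theta(E)$ and turn a formula into an instance with $c_0=0$ and $N=2^{O(n/k)}$. Two properties will hold.

- If the formula is satisfiable, the instance belongs to the stated class.
- Simulating any feasible policy for a number of steps independent of $n$ yields, with probability at least $1/2$, an assignment that rules out the "no" case.

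We run the supposed algorithm with a time limit, check the assignment, and repeat a few times. This takes time $N^{O(1)+cE}=2^{O(cn)}$, which contradicts the hypothesis for small $c$.

Whenever a state offers a list of choices, a common action set is mapped onto that list. Other notation in this appendix is local.

### D.1 Proof of part (a)

Let $k=\lfloor(H/12)\ln(H/\xi)\rfloor$, $\sigma=1/(2H)$ and $g=\gamma^{2k}$. Using $\gamma\ge e^{-2/H}$, $k\le He^{k/H}$ and $\xi\le(4H)^{-7}$, we get

$$\frac{g\sigma}{32k^2}\ge\frac{e^{-6k/H}}{64H^3}\ge\frac{\sqrt{\xi/H}}{64H^3}\ge\xi. \tag{10}$$

**Construction.** Split the variables evenly into blocks $X_1,\dots,X_k$, and the clauses evenly into blocks $C_1,\dots,C_k$. Reject the formula if some $C_j$ is unsatisfiable. The process starts on one of two tracks, each with probability $1/2$.

- At step $t\le k$ of the *main track*, the agent chooses an assignment $\alpha_t$ of $X_t$. The process then moves to an exit state $(t,\alpha_t)$ with an uncertain probability in $[0,\sigma]$, and otherwise continues. At step $k+j$, the agent chooses a satisfying assignment $\alpha'_j$ of the variables of $C_j$.
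- At step $j\le k$ of the *side track*, the agent chooses an assignment $\alpha''_j$ of the variables of $C_j$.

Exit states and the ends of both tracks lead to a cost-free sink. The nominal exit probability is $\sigma/(1+\sigma)$. The uncertainty sets are then exactly $\{p:p\le(1+\sigma)P_0\}$. So $d\le2$, and Assumption 2 holds with $\beta=\gamma(1+\sigma)\le(1+\gamma)/2$.

There is one constraint for each $(t,j,I,v)$. Here $v\in\{0,1\}$, and $I$ is a set of variables common to $X_t$ and $C_j$. Let $\chi_I$ denote parity on $I$. The constraint is *charged*:

- at the exit state $(t,\alpha_t)$, if $\chi_I(\alpha_t)=v$;
- at main step $k+j$, if $\chi_I(\alpha'_j)=v$;
- at side step $j$, if $\chi_I(\alpha''_j)\ne v$.

A charge at time $\ell$ costs $\gamma^{2k-\ell}$, so its discounted value is $g$. Each constraint is charged at most once on any trajectory. All thresholds equal $g/2+2\xi$.

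**Completeness.** Suppose the agent always follows one satisfying assignment. This policy is stationary, and each constraint can be charged on only one track. Its slack is thus at least $2\xi$. Lemma A.1 now gives an instance satisfying Assumptions 1–3 with the same feasible policies.

**Soundness.** Take a feasible policy, and let $\Pr$ denote its law when no exit occurs. For the constraint $(t,j,I,v)$, use the fixed kernel that exits only at step $t$, and does so with probability $\sigma$ exactly when $\chi_I(\alpha_t)=v$. Under this kernel, the main track costs

$$g\Pr[\chi_I(\alpha'_j)=v]+g\sigma\Pr[\chi_I(\alpha_t)=v\ne\chi_I(\alpha'_j)].$$

The side-track costs for $v=0$ and $v=1$ sum to $g$. Adding the two constraints gives

$$\tfrac g2\big(2+\sigma\Pr[\chi_I(\alpha_t)\ne\chi_I(\alpha'_j)]\big)\le g+4\xi .$$

Two assignments that disagree on a common variable disagree on half of the parities. Averaging over $I$ shows that $\alpha_t$ and $\alpha'_j$ are inconsistent with probability at most $16\xi/(g\sigma)$.

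By (10), all $k^2$ pairs are consistent with probability at least $1/2$. In that event, $(\alpha_1,\dots,\alpha_k)$ satisfies the formula. ∎

### D.2 Proof of part (b)

Put $\theta=\kappa/(360B)$. Let $k$ be the largest odd integer with

$$k\le\min\big\{\theta H,\ (\theta^2H/(2304\,\xi))^2\big\}.$$

For small $c$, we have $k>4B$. Put

$$\sigma=1/H,\qquad L=\lfloor\theta H/k\rfloor,\qquad h=1-(1-\sigma)^L,\qquad g=\frac{\gamma^{kL+2}H}{1+\gamma}.$$

Then $\theta/(4k)\le h\le\theta/k$ and $g\ge H/12$.

**Grouping.** Assume $n\ge k$. Greedily place the variables into $k$ blocks of capacity $\lceil2n/k\rceil\le4n/k$, keeping the variables of each clause in distinct blocks. This is possible because at most $k/2$ blocks are full and at most $2B$ are forbidden.

Each block meets at most $4Bn/k$ clauses. A second greedy colouring splits the clauses into at most $12Bn/k$ groups, so that clauses in the same group meet disjoint blocks. Each group thus has at most one variable in each block.

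For an assignment $a$, let $a_t(j)\in\{\pm1\}$ be the value of the variable of group $j$ in block $t$, or $+1$ if there is none. Let $Y_j\subseteq\{\pm1\}^k$ be the nonempty set of vectors that satisfy the clauses of group $j$. If $a$ violates $v_j$ of these clauses, then $a(j)$ has Hamming distance at least $v_j$ from $Y_j$.

**Construction.** The nominal kernel is deterministic. The main track has $k$ stages of $L$ steps, followed by a waiting state that loops to itself. At the start of stage $t$, the agent assigns block $t$. This choice is kept in the state during the stage. The side track consists of a second waiting state.

At every step of either track, the adversary may divert total probability at most $\sigma$ to query states, one for each group $j$. A query state keeps the origin of the diversion. There the agent picks $y\in\{\pm1\}^k$ and enters an absorbing state.

There is one constraint for each group $j$ and each $z\in\{\pm1\}^k$. Its cost is zero outside the absorbing states of group $j$. With $F_z(y)=\mathbf 1\{\langle z,y\rangle>0\}$, the allowed answers and the costs are:

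| Origin of the diversion | Allowed $y$ | Cost per step after absorption |
|---|---|---|
| stage $t$, time $\ell<kL$ | $y_t=a_t(j)$ | $\frac{\gamma^{kL-\ell}}{1+\gamma}F_z(y)$ |
| main waiting state | $y\in Y_j$ | $F_z(y)$ |
| side waiting state | any | $\gamma^{kL}(1-F_z(y))$ |

At the full diversion rate, the expected discount between entering a waiting state and reaching a query state is $\gamma/(1+\gamma)$. No adversary can make it larger. Viewed from time $0$, the three rows are therefore worth $gF_z(y)$, $gF_z(y)$ and $g(1-F_z(y))$ at the full rate.

Start on each track with probability $1/2$, and set all thresholds to $g/2+2\xi$. Then mix in the uniform initial distribution with weight $\xi/H$. This gives full support and changes every expected cost by at most $\xi$.

**Completeness.** Follow a satisfying assignment $a$, and answer $y=a(j)$ whenever it is allowed. This policy is stationary. Each constraint has cost at most $g$ on one track and zero on the other. Hence Assumption 1 holds after the mixing.

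**Soundness.** Under the unmixed initial distribution, a feasible policy has all costs at most $g/2+3\xi$. For the constraint $(j,z)$, use the following fixed kernel. It diverts to group $j$ at rate $\sigma$ in both waiting states. During stage $t$, it does so exactly when $a_t(j)=z_t$.

Fix the random seed of the policy. The undiverted run then defines an assignment $a$, and we abbreviate $a_t=a_t(j)$. The probability of reaching stage $t$ is

$$r_t(z)=\prod_{t'<t}\big(1-h\mathbf 1\{z_{t'}=a_{t'}\}\big).$$

Let $y^t$ be the answer conditional on a diversion in stage $t$. Let $y$ be the answer after the main waiting state, with diversion times weighted by their discounted probabilities and normalized. The laws of $y^t$ and $y$ do not depend on $z$. Since $1-r_{k+1}=h\sum_tr_t\mathbf 1\{z_t=a_t\}$, the main-track cost divided by $g$ equals

$$\mathbb EF_z(y)+h\sum_{t=1}^kr_t(z)\mathbf 1\{z_t=a_t\}\,\mathbb E\big[F_z(y^t)-F_z(y)\big]. \tag{11}$$

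We average (11) over uniform $z$. As $k$ is odd, the first term averages to $1/2$.

Let $\mu=\mathbb E|z_1+\dots+z_k|/k$. Khintchine's inequality gives $\mu\ge1/(2\sqrt k)$. For every fixed $y'$, symmetry gives

$$\mathbb E_z\big[\mathbf 1\{z_t=a_t\}F_z(y')\big]=\frac{1+\mu a_ty'_t}{4}.$$

Because $y^t_t=a_t$, it follows that

$$\mathbb E_z\big[\mathbf 1\{z_t=a_t\}\big(F_z(y^t)-F_z(y)\big)\big]=\frac\mu2\,\mathbf 1\{y_t\ne a_t\}.$$

Next, $r_t\ge1-\theta\ge1/2$, and flipping one coordinate of $z$ changes $r_t$ by at most $h$. The Efron–Stein inequality gives $\operatorname{Var}r_t\le kh^2/4$. Replacing $r_t$ by its mean therefore changes the average of each summand by at most $\theta/(2\sqrt k)$. Since $y\in Y_j$, the average of (11) is at least

$$\frac12+h\Big(\frac{v_j}{8\sqrt k}-\frac{\theta\sqrt k}{2}\Big)=\frac12+\frac{h\,(v_j-4\theta k)}{8\sqrt k}.$$

The side-track cost averages to $g/2$. Taking the expectation over the seed and using feasibility gives

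$$\mathbb Ev_j\le4\theta k+\frac{48\,\xi\sqrt k}{gh}\le4\theta k+\frac{2304\,\xi k^{3/2}}{\theta H}\le5\theta k .$$

Summing over the groups, the expected number of violated clauses is at most $60\theta Bn=\kappa n/6$. There are at least $n/3$ clauses. By Markov's inequality, the undiverted run violates less than a $\kappa$ fraction of them with probability at least $1/2$. ∎
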